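# AN ERROR BOUND FOR CHI-SQUARED APPROXIMATION OF THE MALLOWS BANDWIDTH, WITHOUT SMOOTHNESS OF THE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the bandwidth that minimizes Mallows' criterion in kernel regression, with an equally spaced circular design and a smooth, compactly supported, nonnegative kernel. For a fixed smooth regression function, Chiu (1990) approximated its distribution by means of independent chi-squared variables, but gave no bound on the error. We approximate it by the distribution of the minimizer of a weighted sum of independent noncentral chi-squared variables. For independent, identically distributed errors with $q\ge6$ moments, the Kolmogorov distance is at most $C\rho^{1/2-2/(q+2)}$, where $\rho$ is the smallest mean squared error of the kernel estimate divided by the noise variance. The bound holds for every sample size, uniformly over regression functions whose mean square is at most a fixed multiple of the noise variance. No such uniform bound can have an exponent above $1/2$. For a fixed smooth periodic nonconstant function and errors with all moments, the distribution function of the bandwidth is given by a tail probability of one weighted chi-squared sum, with error $O(T^{-2/5+\delta})$ for every $\delta>0$, where $T$ is the sample size.

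*Key words and phrases.* Bandwidth selection, Mallows' criterion, periodogram, Berry–Esseen bound, coupling, anti-concentration.

## 1. Introduction

Suppose that we observe

$$Y(t)=m(x_t)+\varepsilon(t),\qquad x_t=t/T,\quad t=0,\ldots,T-1,$$

where the errors are independent and identically distributed (i.i.d.) with mean zero and variance $\sigma^2$. The data are extended with period $T$, and $m$ is estimated by

$$\hat m_\beta(x_t)=(T\beta)^{-1}\sum_{k\in\mathbb Z}w\{k/(T\beta)\}Y(t+k),$$

where $w$ is a symmetric density. Our subject is the distribution of the bandwidth $\hat\beta$ chosen by Mallows' criterion.

For a fixed smooth $m$, Rice (1984) and Härdle, Hall and Marron (1988) proved that $\hat\beta$ is asymptotically normal [see Benhenni, Girard and Louhichi (2020) for martingale difference errors]. Chiu (1990) treated the periodogram of the noise as a sequence of independent exponential variables. He arrived at a weighted chi-squared approximation, which did much better than the normal one in his simulations. His Theorem 1 has no error term. Its proof matches limits of cumulants, and those limits belong to a normal law, so it does not separate the two approximations.

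These results linearize the criterion at a unique, nondegenerate minimum of the limiting risk. They do not cover a function with jumps, a weak signal, or a risk with several competing minima. Results for general signals, such as those of Li (1987) and Kneip (1994), control the loss of the selected estimate but do not give the distribution of the smoothing parameter. Imaizumi and Otsu (2021) and Belloni, Fang and Shen (2024) approximate maximizers of empirical criteria by maximizers of Gaussian processes. Mallows' criterion, however, is quadratic in the data, and it need not be close to a Gaussian process when the bandwidth stays away from zero.

We show that the periodogram can be replaced by independent chi-squared variables with no smoothness of $m$ and no condition on the shape of the risk. We need six moments of the errors, a bounded signal-to-noise ratio and Chiu's conditions on the kernel. The error is then bounded by a power of the best attainable mean squared error. The power tends to $1/2$ as the number of moments grows, and $1/2$ cannot be exceeded. To our knowledge, no bound of this kind was available for a data-driven bandwidth. In Chiu's setting it yields a version of his approximation with an explicit error.

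## 2. Approximate distribution

Let $H$ be a compact set of candidate bandwidths, for example an interval or a grid. The risk and Mallows' criterion are

$$R(\beta)=E\sum_t\{\hat m_\beta(x_t)-m(x_t)\}^2,\qquad \hat R(\beta)=\sum_t\{Y(t)-\hat m_\beta(x_t)\}^2-T\hat\sigma^2+2\hat\sigma^2w(0)/\beta .$$

Here $\hat\sigma^2$ is either $\sigma^2$ or an estimate of it. Let $\hat\beta$ be the smallest minimizer of $\hat R$ on $H$, and put

$$\rho=\min_{\beta\in H}R(\beta)/(T\sigma^2). \tag{2.1}$$

For integers $-T/2<j\le T/2$, let $\lambda_j=2\pi j/T$ and

$$W_j(\beta)=\frac1{T\beta}\sum_{k\in\mathbb Z}w\Big(\frac k{T\beta}\Big)e^{-i\lambda_jk},\qquad \phi_j(\beta)=\{1-W_j(\beta)\}^2,\qquad s_j=\frac1{\sigma\sqrt T}\sum_tm(x_t)e^{-i\lambda_jt}.$$

Let $N=\lfloor(T-1)/2\rfloor$. Put $k_j=2$ for $1\le j\le N$, and $k_j=1$ for $j=0$ and, if $T$ is even, for $j=T/2$. Let $X_j$, $0\le j\le T/2$, be independent chi-squared variables with $k_j$ degrees of freedom and noncentrality $k_j|s_j|^2$. Define $\beta^*$ as the smallest minimizer on $H$ of

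$$R^*(\beta)=\sigma^2\Big\{\sum_{0\le j\le T/2}X_j\phi_j(\beta)-T+2w(0)/\beta\Big\}. \tag{2.2}$$

The distribution of $\beta^*$ involves the errors only through $\sigma^2$.

**THEOREM 1.** *Let Assumptions 1–3 of Section 4 hold. In particular, the errors have $q\ge6$ moments, $\hat\sigma^2$ is $\sqrt T$-consistent in $L^{q/2}$, and $T^{-1}\sum_tm(x_t)^2\le M\sigma^2$. Then*

$$\sup_b\big|P(\hat\beta\le b)-P(\beta^*\le b)\big|\le C\rho^{1/2-2/(q+2)}. \tag{2.3}$$

*The constant $C$ depends only on $w$ and the constants in the assumptions, and not on $T$, $m$ or $H$.*

Now let $m$ be a fixed nonconstant continuous function with $m(0)=m(1)$, whose Fourier coefficients $f_k$ satisfy

$$\sum_{|k|>J}|f_k|^2=O(J^{-2\alpha})\quad\text{for some }2<\alpha\le3. \tag{2.4}$$

Define $\beta_0$ and $Z$ by

$$\beta_0^5=\frac{\sigma^2\int w^2}{T(\int x^2w)^2\int(m'')^2},\qquad Z(\beta)=\sigma^2\sum_{j=1}^N(X_j^0-2)\phi_j'(\beta),$$

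where the $X_j^0$ are independent central $\chi^2_2$ variables. This is the variable $Z$ of Chiu (1990).

**COROLLARY 1.** *Let $m$ be as just described. Suppose that Assumption 1 holds for every $q$, that Assumption 3 holds, and that $H$ contains $K=[\beta_0/2,2\beta_0]$. Then, for every $\delta>0$, $P(\hat\beta\notin K)=O(T^{-2/5+\delta})$, and uniformly in $b\in K$,*

$$P(\hat\beta\le b)=P\Big\{\sum_{0\le j\le T/2}X_j\phi_j'(b)\ge2w(0)/b^2\Big\}+O(T^{-2/5+\delta}), \tag{2.5}$$

$$P(\hat\beta\le b)=P\{R'(b)+Z(b)\ge0\}+O(T^{-2/5+\delta}+T^{-2(\alpha-2)/5}). \tag{2.6}$$

REMARK 1. Chiu's approximation results from (2.6) on replacing $Z(b)$ by $Z(\beta_0)$ and $R'(b)$ by its asymptotic linearization at $\beta_0$. His smoothness condition gives $\int_0^1|m''(x+h)-m''(x)|^2dx=O(h)$ for the periodic extension of $m$, and hence (2.4) with $\alpha=5/2$. The errors in (2.5) and (2.6) are then $O(T^{-2/5+\delta})$ and $O(T^{-1/5})$. For his test function $x^3(1-x)^3$ we can take $\alpha=3$, and both are $O(T^{-2/5+\delta})$. We require the errors to have a common distribution, where he requires common cumulants of all orders.

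REMARK 2. The proof constructs $\hat\beta$ and $\beta^*$ on one probability space and bounds the probability that exactly one of them is at most $b$. The underlying coupling does not depend on $w$ or $H$. The joint distribution function of the bandwidths selected for several kernels is therefore approximated as well, with error at most the sum of the bounds (2.3).

## 3. Accuracy of the approximation

Take $H=[n_0/T,1]$, the whole range permitted by Assumption 3. For every continuous $m$, the mean squared error tends to zero when $\beta\to0$ and $T\beta\to\infty$. Hence $\rho\to0$, and the distance in (2.3) tends to zero.

Table 1 gives rates for fixed functions when Assumption 1 holds for every $q$. The second row is the setting of Corollary 1. The third uses the bound $O\{\beta^a+(T\beta)^{-1}\}$ for the bias. The other two follow from Lemma 1(b), since $|s_j|=O(\sqrt T/|j|)$ for $j\neq0$ when $m$ has bounded variation.

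TABLE 1. *Bounds given by Theorem 1, for any $\delta>0$*

| Regression function | $\rho$ | Kolmogorov distance |
|---|---|---|
| Constant | $O(T^{-1})$ | $O(T^{-1/2+\delta})$ |
| Satisfying (2.4) | $O(T^{-4/5})$ | $O(T^{-2/5+\delta})$ |
| Periodic, Hölder of order $a\le1$ | $O(T^{-2a/(2a+1)})$ | $O(T^{-a/(2a+1)+\delta})$ |
| Bounded variation, jumps allowed | $O(T^{-1/2})$ | $O(T^{-1/4+\delta})$ |

In the first row $1/\hat\beta$ is bounded in probability, by Lemma 2. The approximation thus remains valid when the bandwidth does not shrink.

The next theorem shows that the limiting exponent in (2.3) is the best possible.

**THEOREM 2.** *Let $w$ satisfy Assumption 3, $H=[n_0/T,1]$ and $\hat\sigma^2=\sigma^2$. Let the errors be i.i.d. with a fixed distribution that has all moments and a nonzero third moment. For every $0<\nu\le4/5$ there are regression functions $m=m_T$ and a constant $c>0$ such that $T^{-1}\sum_tm(x_t)^2\to0$, $\rho\asymp T^{-\nu}$ and, for all large $T$,*

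$$\sup_b\big|P(\hat\beta\le b)-P(\beta^*\le b)\big|\ge c\rho^{1/2}.$$

Theorem 2 concerns the worst case. It does not say that the rates in Table 1 are exact for a fixed function. We also leave open whether (2.3) holds with exponent exactly $1/2$.

## 4. Assumptions and proofs

**ASSUMPTION 1.** The errors are i.i.d. with mean zero and variance $\sigma^2>0$. For some $q\ge6$ and some constant $M_q$,

$$E|\varepsilon(t)/\sigma|^q\le M_q,\qquad E|\hat\sigma^2/\sigma^2-1|^{q/2}\le M_qT^{-q/4}.$$

**ASSUMPTION 2.** $T^{-1}\sum_tm(x_t)^2\le M\sigma^2$.

**ASSUMPTION 3.** The kernel $w$ is a symmetric probability density that vanishes outside $[-\frac12,\frac12]$. As a function on the line it has an absolutely continuous derivative, and $w''$ has bounded variation. The set $H$ is a nonempty compact subset of $[n_0/T,1]$, where $n_0\ge1$ is a fixed number with $\inf_{n\ge n_0}n^{-1}\sum_kw(k/n)^2>0$.

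Such an $n_0$ always exists, and $n_0=1$ will do if $w(0)>0$.

By scaling we take $\sigma=1$. We regard $m$ and $\varepsilon$ as vectors in $\mathbb R^T$, with Euclidean norm $|\cdot|$, and write $\|\cdot\|_a$ for the $L^a$ norm of a random variable. Put $\tilde g_j=T^{-1/2}\sum_tg(t)e^{-i\lambda_jt}$, so that $s_j=\tilde m_j$ and $\sum_j|s_j|^2\le MT$. Unrestricted sums over $j$ run over $-T/2<j\le T/2$. The letters $c$ and $C$ denote positive constants, with the dependence allowed in the statement being proved.

We use the inequalities of Whittle (1960): for a vector $g$ and a symmetric matrix $A$,

$$\|\langle g,\varepsilon\rangle\|_q\le C|g|,\qquad\|\langle\varepsilon,A\varepsilon\rangle-\operatorname{tr}A\|_{q/2}\le C(\operatorname{tr}A^2)^{1/2}. \tag{4.1}$$

They show in particular that Rice's estimate $\sum_{t=1}^{T-1}\{Y(t)-Y(t-1)\}^2/(2T-2)$ satisfies Assumption 1 whenever $\sum_t\{m(x_t)-m(x_{t-1})\}^2=O(\sqrt T)$.

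Let $D=\beta\,d/d\beta$. The function $D\phi_j$ is absolutely continuous, and statements about $D^2$ are meant almost everywhere. Put

$$V(\beta)=\sum_jW_j(\beta)^2,\qquad B(\beta)=\sum_j|s_j|^2\min\{(\beta j)^4,1\},\qquad r(\beta)=\beta^{-1}+B(\beta).$$

Then $R=\sum_j|s_j|^2\phi_j+V$. The function $B$ is nondecreasing, and $B(2\beta)\le16B(\beta)$. For $\beta<\beta'$ let $d(\beta,\beta')=\min\{1,\log(\beta'/\beta)\}$.

**LEMMA 1.** *Let Assumptions 2 and 3 hold. Let $n_0/T\le\beta\le1$, $n=T\beta$, $u=\beta|j|$, $l\in\{0,1,2\}$ and $\mu=2\pi^2\int x^2w$.*

(a) *For $u\le1$,*

$$D^l\phi_j=4^l\mu^2u^4+O(u^6+u^2n^{-1}+n^{-2}),$$

*so that $|D^l\phi_j|\le C(u^4+n^{-2})$. For all $u$,*

$$|\phi_j-1|+|D\phi_j|\le C(1+u)^{-2},\qquad|D^2\phi_j|\le C(1+u)^{-1}.$$

(b) *We have $D^lV=(-1)^l\beta^{-1}\{\int w^2+O(n^{-1})\}$ and $cr(\beta)\le R(\beta)\le Cr(\beta)$.*

(c) *There are $u_0\in(0,\frac12]$ and $n_1\ge4n_0$ such that the following hold for $n\ge n_1$. If $u_0/4\le u\le1$, then $D\phi_j(\beta)\ge c$. If $\beta<\beta'\le1$, $1\le j\le N$, $\beta'j\ge u_0/2$, and either $\beta j\le u_0$ or $j=1$, then*

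$$\phi_j(\beta')-\phi_j(\beta)\ge c\,d(\beta,\beta'). \tag{4.2}$$

PROOF. Put $w_0=w$, $w_{l+1}=-(xw_l)'$ and $\tilde W(u)=\int w(x)\cos(2\pi ux)\,dx$. Then $D^lW_j=n^{-1}\sum_kw_l(k/n)e^{-i\lambda_jk}$. The functions $w_0'$, $w_1'$ and $w_2$ have compact support and bounded variation. The error of a Riemann sum is at most the mesh times the total variation, so

$$D^lW_j=(u\,d/du)^l\tilde W(u)+O\{(1+u)/n\}. \tag{4.3}$$

Sum by parts, twice for $l=0,1$ and once for $l=2$, and use $|1-e^{-i\lambda_j}|\ge4u/n$. This gives $|W_j|+|DW_j|\le C(1+u)^{-2}$ and $|D^2W_j|\le C(1+u)^{-1}$. Since $(u\,d/du)^l(1-\tilde W)=2^l\mu u^2+O(u^4)$, part (a) follows from the product rule. Since also $|\tilde W(u)|\le C(1+u)^{-2}$, we have for all $j$

$$|W_j-\tilde W(u)|\le Cn^{-1/2}. \tag{4.4}$$

By Parseval's formula, $\beta V=n^{-1}\sum_kw(k/n)^2$, so $V\asymp1/\beta$. Likewise $\beta DV$ and $\beta D^2V$ are Riemann sums of $2ww_1$ and $2w_1^2+2ww_2$, whose integrals are $-\int w^2$ and $\int w^2$. As $w$ is a density, $1-\tilde W(u)\asymp\min(u^2,1)$. Hence (4.4) gives

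$$\phi_j\le C\{\min(u^4,1)+n^{-1}\},\qquad\min(u^4,1)\le C(\phi_j+n^{-1}).$$

Part (b) follows because $n^{-1}\sum_j|s_j|^2\le M/\beta$.

For $0<u\le1$ we have $-u\tilde W'(u)=\int2\pi ux\sin(2\pi ux)w(x)\,dx>0$. Thus $\varphi=(1-\tilde W)^2$ has a positive derivative on $(0,1]$. Choose $u_0\le\frac12$ with $\varphi(u_0)<\inf_{u\ge1}\varphi(u)$. For large $n_1$, (4.3) gives the first claim in (c). Integration then gives (4.2) when $[\beta j,\beta'j]\subset[u_0/4,1]$.

Two cases remain. If $\beta j<u_0/4$, then $\varphi(\beta'j)-\varphi(\beta j)\ge\varphi(u_0/2)-\varphi(u_0/4)$. If $\beta'j>1$, then $j\ne1$, so $\beta j\le u_0$, and this difference is at least $\inf_{u\ge1}\varphi(u)-\varphi(u_0)$. In both cases (4.4) gives (4.2) for large $n_1$. □

The next lemma confines $\hat\beta$ to bandwidths of moderate risk. Let $A_l=A_l(\beta)$ be the symmetric circulant matrix with eigenvalues $D^l\phi_j(\beta)$. Since $\sum_jW_j=w(0)/\beta$, we have $\hat R=R+\Gamma+|\varepsilon|^2-T\hat\sigma^2$, where

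$$\Gamma(\beta)=2\langle A_0m,\varepsilon\rangle+\langle\varepsilon,(A_0-I)\varepsilon\rangle-\operatorname{tr}(A_0-I)+2(\hat\sigma^2-1)w(0)/\beta .$$

For $x\ge1$ define the interval $I_x=\{\beta\in[n_0/T,1]:\beta\ge1/x,\ B(\beta)\le x\}$.

**LEMMA 2.** *Under Assumptions 1–3, $\|D^l\Gamma(\beta)\|_{q/2}\le Cr(\beta)^{1/2}$ for $l=0,1,2$, and*

$$\big\|\sup_{I_x}|\Gamma|\big\|_{q/2}\le Cx^{1/2}\log(ex). \tag{4.5}$$

*There is a constant $C_0$ with $C_0T\rho\ge1$ such that, for $x\ge C_0T\rho$,*

$$P(\hat\beta\notin I_x)\le C\{x^{-1/2}\log(ex)\}^{q/2}. \tag{4.6}$$

PROOF. Lemma 1(a) gives $|A_lm|^2\le C\{B(\beta)+T(T\beta)^{-4}\}\le Cr(\beta)$. It also shows that the squares of $A_0-I$, $A_1$ and $A_2$ have traces at most $C/\beta$. The first claim follows from (4.1) and $T^{-1/2}\beta^{-1}\le\beta^{-1/2}$.

On $I_x$ we have $r\le2x$, and $\int_{I_x}d\beta/\beta\le\log x$. Bounding the supremum of $|\Gamma|$ by its value at one point plus $\int_{I_x}|D\Gamma|\,d\beta/\beta$ gives (4.5).

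Let $\beta_R$ minimize $R$ on $H$. For large $C_0$, Lemma 1(b) gives $1\le r(\beta_R)\le C_0T\rho\le x$. If $\hat\beta\notin I_x$, then $y/2<r(\hat\beta)\le y$ for some $y=2^ix$ with $i\ge1$. Both $\hat\beta$ and $\beta_R$ then lie in $I_y$, and

$$2\sup_{I_y}|\Gamma|\ge R(\hat\beta)-R(\beta_R)\ge cy,$$

again for large $C_0$. Apply Markov's inequality and (4.5), and sum over $i$. □

We now couple the errors with Gaussian ones. From here on $p=q/2-1\ge2$. The following lemma is proved in the Appendix, where its sources are described.

**LEMMA 3.** *Under Assumption 1, there is a standard Gaussian vector $z\in\mathbb R^T$, on an enlarged probability space, with the following properties. For every $g\in\mathbb R^T$,*

$$\|\langle g,\varepsilon-z\rangle\|_p^2\le CT^{-1}\sum_j(1+|j|)|\tilde g_j|^2. \tag{4.7}$$

*If $1/T\le\beta\le1$ and $A$ is a real symmetric circulant matrix with eigenvalues $|a_j|\le(1+\beta|j|)^{-1}$, then*

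$$\|\langle\varepsilon,A\varepsilon\rangle-\langle z,Az\rangle\|_p\le CT^{-1/2}\beta^{-1}\log(eT\beta). \tag{4.8}$$

*The logarithm can be omitted if $|a_j|\le(1+\beta|j|)^{-2}$.*

We take $X_j=k_j|s_j+\tilde z_j|^2$ in (2.2). Then $R^*$ is Mallows' criterion, with known variance, for the data $m+z$. In particular Lemma 2 applies to $\beta^*$. Let

$$\Delta=\hat R-R^*,\qquad B_1(\beta)=\sum_{j\ne0}|s_j|^2\min\{(\beta j)^4,|\beta j|^{-1}\}\le B(\beta).$$

For $l=1,2$,

$$D^l\Delta=2\langle A_lm,\varepsilon-z\rangle+\langle\varepsilon,A_l\varepsilon\rangle-\langle z,A_lz\rangle+2(-1)^l(\hat\sigma^2-1)w(0)/\beta .$$

In the notation of Lemma 1, $1+|j|\le(1+u)/\beta$ and $(1+u)(D^l\phi_j)^2\le C\{\min(u^4,u^{-1})+n^{-4}\}$. Lemma 3 and Assumptions 1 and 2 therefore give

$$\|D^l\Delta(\beta)\|_p\le C(T\beta)^{-1/2}\{\beta^{-1/2}\log(eT\beta)+B_1(\beta)^{1/2}\},\qquad l=1,2. \tag{4.9}$$

For $l=1$ the logarithm can be omitted.

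Two close criteria can have distant minimizers if there is a near tie. The next lemma will show that near ties are rare.

**LEMMA 4.** *Let $J$ be a nonempty subset of $\{1,\ldots,N\}$ and let $c_0>0$. Let $\tau$ be a Borel function of the $X_j$ that increases by at least $c_0h$ whenever one $X_j$ with $j\in J$ increases by $h>0$. Then, for all $y$ and all $t>0$,*

$$P(|\tau-y|\le t)\le Cc_0^{-1}t\Big(|J|+\sum_{j\in J}|s_j|^2\Big)^{-1/2},$$

*where $C$ is an absolute constant.*

PROOF. Represent $X_j$, $j\in J$, as a central chi-squared variable with $2+2\Pi_j$ degrees of freedom, where the $\Pi_j$ are independent Poisson variables with means $|s_j|^2$. Put $\Pi=\sum_J\Pi_j$ and $U=\sum_JX_j$.

Given the $\Pi_j$, the variable $U$ is chi-squared with $2(|J|+\Pi)$ degrees of freedom, so its density is at most $C(|J|+\Pi)^{-1/2}$. It is conditionally independent of the ratios $X_j/U$, $j\in J$, and of the other $X_j$. With those variables fixed, $\tau$ increases in $U$ with slope at least $c_0$. The event therefore confines $U$ to an interval of length $2t/c_0$. Finally,

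$$E(|J|+\Pi)^{-1/2}\le\min\{|J|^{-1/2},(E\Pi)^{-1/2}\},$$

because $E(1+\Pi)^{-1}\le1/E\Pi$. □

As in Belloni, Fang and Shen (2024), we treat the location of a minimizer as a comparison between two sets of candidates. Our two sets may touch, so we compare difference quotients, as in the max–min formula of isotonic regression.

PROOF OF THEOREM 1. Put $\gamma=p/(p+1)$ and let $1\le x\le T/n_1$. Fix $b$, and let $\mathcal E$ be the event that $\hat\beta$ and $\beta^*$ both lie in $I_x$ and exactly one of them is at most $b$. We first prove

$$P(\mathcal E)\le C\{(x/T)^{1/2}\log(eT/x)\}^\gamma. \tag{4.10}$$

Since $I_x$ is an interval, we may assume that $b\in I_x$ and that $H_+=H\cap I_x\cap(b,1]$ is nonempty. For $k\ge0$ let $b_k=2^{-k}b$ and $H_k=H\cap I_x\cap(b_{k+1},b_k]$. Sums over $k$ below extend over the nonempty $H_k$. For these, $b_k\ge1/x\ge n_1/T$. Define

$$\tau_k(f)=\sup_{\beta\in H_k}\inf_{\beta'\in H_+}\frac{f(\beta')-f(\beta)}{d(\beta,\beta')},\qquad\Theta_k=\sup_{\beta\in H_k,\ \beta'\in H_+}\frac{|\Delta(\beta')-\Delta(\beta)|}{d(\beta,\beta')}.$$

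If a minimizer of $f$ on $H$ lies in $H_k$, then $\tau_k(f)\ge0$. If one lies in $H_+$, then $\tau_k(f)\le0$. Also $|\tau_k(\hat R)-\tau_k(R^*)|\le\Theta_k$. Therefore

$$P(\mathcal E)\le\sum_kP\{|\tau_k(R^*)|\le\Theta_k\}. \tag{4.11}$$

Let $J_k$ be the set of integers in $[u_0/(2b),\max(1,u_0/b_k)]$. For every $k\ge0$ put

$$G_k=\sum_{j:\,|j|\in J_k}|s_j|^2,\qquad F_k=b_k^{-1}+G_k .$$

The sequence $G_k$ is nondecreasing, and $G_k\le CB(b)\le Cx$.

When $H_k$ is nonempty, $J_k\subset\{1,\ldots,N\}$ and $|J_k|\ge u_0/(4b_k)$. Indeed, $J_k=\{1\}$ if $u_0<b_k$, and otherwise $J_k$ contains the integers in $[u_0/(2b_k),u_0/b_k]$. By (4.2), each $X_j$ with $j\in J_k$ has a coefficient at least $c$ in every quotient defining $\tau_k(R^*)$. Lemma 4 gives

$$P\{|\tau_k(R^*)|\le t\}\le CtF_k^{-1/2}.$$

Suppose that $\delta_k>0$ and $\|\Theta_k\|_p\le\delta_kF_k^{1/2}$. Take $t=\delta_k^\gamma F_k^{1/2}$ and apply Markov's inequality to $\Theta_k$. Since $p(1-\gamma)=\gamma$, we get

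$$P\{|\tau_k(R^*)|\le\Theta_k\}\le C\delta_k^\gamma. \tag{4.12}$$

To find $\delta_k$, let $\bar\beta=\min(1,2\max I_x)$. Then

$$\Theta_k\le C\int_{b_{k+1}}^{\bar\beta}(|D\Delta|+|D^2\Delta|)\,\frac{d\beta}\beta. \tag{4.13}$$

For pairs with $\beta'>2\beta$ this is clear, since $d\ge\log2$. The other pairs occur only for $k=0$ and lie in $[b/2,\min(1,2b)]$. Their quotients are bounded by the supremum of $|D\Delta|$ on that interval. This supremum is at most the average of $|D\Delta|$ plus the integral of $|D^2\Delta|$, both with respect to $d\beta/\beta$.

For $b\le\beta\le\bar\beta$ we have $B_1(\beta)\le16x$. For $b_{k+1}\le\beta\le b$,

$$B_1(\beta)\le(\beta/b)^4x+C\sum_{i\ge0}2^{-i}G_{k+i}.$$

The first term accounts for $|j|<u_0/(2b)$. For the second, note that $|\beta j|^{-1}\le C2^{-i}$ when $|j|\in J_{k+i}\setminus J_{k+i-1}$ and $i\ge1$. Insert (4.9) into (4.13), integrate, and use $F_k\ge1/b_k$. It follows that we may take

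$$\delta_k=C\Big\{\frac{\log(eTb_k)}{(Tb_k)^{1/2}}+2^{-k/2}\Big(\frac xT\Big)^{1/2}+T^{-1/2}\sum_{i\ge0}2^{-i/2}\Big(\frac{G_{k+i}}{b_kF_k}\Big)^{1/2}\Big\}.$$

The function $t\mapsto t^\gamma$ is subadditive, so the terms can be treated separately. Since $Tb_k\ge T/x$, the $\gamma$th powers of the first two terms sum over $k$ to at most the right side of (4.10). For the third, $G_k\le F_k$ and $b_kF_k\ge1$ give

$$\Big(\frac{G_{k+i}}{b_kF_k}\Big)^{\gamma/2}\le b_k^{-\gamma/2}+\big(G_{k+i}^{\gamma/2}-G_k^{\gamma/2}\big).$$

The differences are nonnegative and telescope. The sum over $k$ is thus at most $C(1+i)x^{\gamma/2}$, whatever the number of scales. Multiply by $T^{-\gamma/2}2^{-i\gamma/2}$ and sum over $i$. With (4.11) and (4.12), this proves (4.10).

It remains to choose $x$. Fix $\eta$ with

$$\frac p{(p+1)(p+2)}<\eta<\frac1{p+2},$$

and let $x=C_0T\rho^{1-\eta}$. We may assume that $\rho$ is below a small constant, since otherwise (2.3) is trivial. Then $\max(C_0T\rho,\rho^{-\eta})\le x\le T/n_1$. Apply (4.6) to both minimizers and add (4.10). The probability that exactly one of $\hat\beta$ and $\beta^*$ is at most $b$ is bounded by

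$$C\{\rho^{\eta(p+1)/2}+\rho^{(1-\eta)\gamma/2}\}\log^{p+1}(e/\rho).$$

Both exponents exceed $p/\{2(p+2)\}=1/2-2/(q+2)$, which proves (2.3). □

The remaining proofs concern risks with one well-separated minimum. For these, the sign of $D\hat R(b)$ essentially decides whether $\hat\beta\le b$.

**LEMMA 5.** *Let Assumptions 2 and 3 hold, and let Assumption 1 hold for every $q$ with $\hat\sigma=\sigma$. There is a constant $L\ge2$, depending only on $w$, $n_0$ and $M$, with the following property. Suppose that $\beta_T=O(T^{-1/5})$, $T\beta_T\to\infty$, $K=[\beta_T/2,2\beta_T]\subset H$ and*

$$\Big|\beta_T(D^lR)(\theta\beta_T)-(\theta^{-1}+4^{l-1}\theta^4)\int w^2\Big|\le\frac18\int w^2,\qquad l=0,2,\quad L^{-1}\le\theta\le L. \tag{4.14}$$

*Then $\rho\asymp(T\beta_T)^{-1}$. Outside an event of probability $O(T^{-1})$, uniformly over such $m$, we have $\hat\beta\in K$ and, for every $b\in K$,*

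$$D\hat R(b)>T^{-1}\ \Longrightarrow\ \hat\beta\le b\ \Longrightarrow\ D\hat R(b)\ge-T^{-1}. \tag{4.15}$$

PROOF. By Lemma 1(b), $R(\beta)\ge cL/\beta_T$ for $\beta<\beta_T/L$. For $\beta>L\beta_T$, the same lemma and (4.14) give

$$R(\beta)\ge cB(L\beta_T)\ge(cL^4-C)/\beta_T .$$

The function $\theta^{-1}+\theta^4/4$ equals $5/4$ at $1$ and is at least $2$ outside $(\frac12,2)$. So for large $L$ we have $R(\beta)\ge R(\beta_T)+c/\beta_T$ outside the interior of $K$. On $K$ we have $R\asymp1/\beta_T$ and $D^2R\ge c/\beta_T$. This gives the order of $\rho$.

Apply (4.5) and (4.6) with $x$ a large multiple of $1/\beta_T$ and with $q$ large. Outside an event of probability $O(T^{-1})$, $\hat\beta$ lies in the interior of $K$, and so $D\hat R(\hat\beta)=0$.

Let $a=q/2$. By Lemma 2 and Markov's inequality, $\int_K|D^2\Gamma|^a\,d\beta/\beta\le\beta_T^{-3a/4}$ outside an event of probability $O(\beta_T^{a/4})$. For $\beta<\beta'$ in $K$ and $t=\log(\beta'/\beta)$, Hölder's inequality then gives

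$$D\hat R(\beta')-D\hat R(\beta)\ge ct\beta_T^{-1}-t^{1-1/a}\beta_T^{-3/4}\ge-C\beta_T^{a/4-1}.$$

The last step holds because the middle expression is negative only if $t^{1/a}<\beta_T^{1/4}/c$. Take $a$ large, and let one of $\beta,\beta'$ be $\hat\beta$ and the other $b$. This gives (4.15). □

PROOF OF COROLLARY 1. We have $s_j=\sqrt T\sum_kf_{j+kT}$ and $\sum_kk^4|f_k|^2<\infty$. The Cauchy–Schwarz inequality gives $\sum_j|s_j-\sqrt Tf_j|^2=O(T^{-3})$. Replacing $|s_j|^2$ by $T|f_j|^2$ therefore changes $D^lR$ by $O(T^{-1})$.

Let $\beta=\theta\beta_0$ with $L^{-1}\le\theta\le L$. By Lemma 1(a), $\beta^{-4}|D^l\phi_j|\le C(1+j^4)$, and $\beta^{-4}D^l\phi_j\to4^l\mu^2j^4$ for each $j$, uniformly in $\theta$. Also

$$T\beta_0^5\mu^2\sum_kk^4|f_k|^2=\frac14\int w^2 .$$

Dominated convergence and Lemma 1(b) give (4.14) with $\beta_T=\beta_0$ for large $T$. Thus $\rho\asymp T^{-4/5}$, and Theorem 1 lets us replace $\hat\beta$ by $\beta^*$ at a cost of $O(T^{-2/5+\delta})$.

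Apply Lemma 5 to $\beta^*$. It gives the bound on $P(\hat\beta\notin K)$. Put $a_j=D\phi_j(b)$. By Lemma 1(c), $a_j\ge c$ for $1/4\le bj\le1$, so Lemma 4 gives $P\{|DR^*(b)|\le T^{-1}\}=O(T^{-1})$. With (4.15), this proves (2.5).

Next,

$$DR^*(b)=DR(b)+\sum_{0\le j\le T/2}a_j(X_j-EX_j).$$

Let $S$ be the part of this sum with $1\le j\le N$. It has a bounded density, by Lemma 4. The remaining terms are independent of $S$ and have standard deviation $O\{(Tb)^{-2}\sqrt T\}=O(T^{-1})$. They can be dropped at a cost of $O(T^{-1})$.

The characteristic function of $S$ is that of $bZ(b)$ multiplied by

$$\exp\Big\{-\sum_{j=1}^N\frac{4t^2a_j^2|s_j|^2}{1-2ita_j}\Big\}.$$

The exponent has nonpositive real part, so this factor differs from $1$ by at most $4t^2\sum_ja_j^2|s_j|^2$. The characteristic function of $bZ(b)$ has modulus at most $(1+ct^2)^{-c/b}$. By Fourier inversion, the Kolmogorov distance between $S$ and $bZ(b)$ is at most

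$$C\sum_ja_j^2|s_j|^2\int|t|(1+ct^2)^{-c/b}\,dt\le Cb\sum_ja_j^2|s_j|^2.$$

Lemma 1(a) and (2.4), summed over dyadic ranges of $j$, give

$$\sum_ja_j^2|s_j|^2\le CT\sum_j|f_j|^2\min\{(bj)^8,1\}+O(T^{-2})=O(Tb^{2\alpha}).$$

Since $Tb^{2\alpha+1}\asymp T^{-2(\alpha-2)/5}$, (2.6) follows. □

PROOF OF THEOREM 2. The signal has two parts. A sinusoid fixes the optimal bandwidth, and a narrow pulse transmits the skewness of the errors to the criterion. Put

$$b=T^{\nu-1},\qquad n=T^\nu,\qquad a_j=D\phi_j(b),\qquad j_1=\lceil b^{-1}n^{-1/4}\log T\rceil .$$

Since $\nu\le4/5$, we have $u_1=bj_1\sim n^{-1/4}\log T$. By Lemma 1(a), $(D^l\phi_{j_1})(\theta b)\sim4^l\mu^2\theta^4u_1^4$, uniformly for $L^{-1}\le\theta\le L$.

For $y$ in a bounded set, define a real signal $m_y$ by

$$s_j=\eta\ \text{ for }\tfrac14\le b|j|\le1,\qquad s_{\pm j_1}=h_y,\qquad s_j=0\ \text{ otherwise}.$$

Here $\eta>0$ is a small constant, and $h_y>0$ is determined by $DR(b)=-yb^{-1/2}$. By Lemma 1, this equation reads

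$$2bh_y^2a_{j_1}=\int w^2+O(\eta^2)+o(1).$$

Hence $h_y^2\asymp T/\log^4T$ and $|m_y|^2=o(T)$, so we may take $M=1$. The left side of (4.14), with $\beta_T=b$, is $O(\eta^2)+o(1)$. Fix $\eta$ so that (4.14) holds for large $T$. This choice does not depend on the bounded set of values of $y$. Lemma 5 gives $\rho\asymp1/n$.

Let $A=A_1(b)$, $g=2Am_0$ and

$$Q=b^{1/2}\{\langle g,\varepsilon\rangle+\langle\varepsilon,A\varepsilon\rangle-\operatorname{tr}A\}.$$

Define $Q^*$ in the same way from $z$. Since $r(b)\le C/b$, Lemma 2 shows that every moment of $Q$ and $Q^*$ is bounded in $T$. Moreover, (4.9) with $l=1$ gives

$$\|Q-Q^*\|_2\le Cn^{-1/2}. \tag{4.16}$$

Let $\kappa_i$ be the cumulants of the errors, and write $g_t=g(t)$. The formula for cumulants of products gives

$$\begin{aligned}b^{-3/2}(EQ^3-EQ^{*3})={}&\kappa_3\sum g_t^3+3\kappa_4\sum g_t^2A_{tt}\\&+3\kappa_5\sum g_tA_{tt}^2+12\kappa_3\sum g_t(A_{st}^2+A_{st}A_{ss})\\&+\kappa_6\sum A_{tt}^3+12\kappa_4\sum A_{tt}A_{st}^2+\kappa_3^2\sum(4A_{st}^3+6A_{ss}A_{st}A_{tt}),\end{aligned}$$

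where each sum runs over the indices it contains. The second line vanishes, because $A$ is circulant and $\sum g_t=0$. By Lemma 1(a),

$$|A_{st}|\le C/n,\qquad\sum_sA_{st}^2\le C/n,\qquad\Big|\sum_sA_{st}\Big|\le C,\qquad|g|^2\le C/b.$$

So every term except the first is $O\{(bn)^{-1}\}$.

All the coefficients $\tilde g_j=2a_js_j$ are nonnegative, and $\tilde g_j\ge c$ for $\frac14\le b|j|\le1$. Keeping only $j,k\in[1/(4b),1/(2b)]$, we obtain

$$\sum_tg_t^3=T^{-1/2}\sum_{j+k+l\equiv0\ (\mathrm{mod}\ T)}\tilde g_j\tilde g_k\tilde g_l\ge cT^{-1/2}b^{-2}.$$

Thus $|EQ^3-EQ^{*3}|\ge cn^{-1/2}$ for large $T$.

Let $\chi(y)$ be $y^3$ truncated at $\pm y_0^3$. The derivative of $f(y)=y^3-\chi(y)$ is at most $3|y|^3/y_0$ in absolute value. By (4.16) and the Cauchy–Schwarz inequality, $|Ef(Q)-Ef(Q^*)|\le Cy_0^{-1}n^{-1/2}$. For a large constant $y_0$ we therefore have $|E\chi(Q)-E\chi(Q^*)|\ge cn^{-1/2}$. Integration by parts gives

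$$\sup_{|y|\le y_0}|P(Q>y)-P(Q^*>y)|\ge cn^{-1/2}. \tag{4.17}$$

Finally, take the signal $m_y$ with $|y|\le y_0+1$, and write $P_y$ for the corresponding probability. Then

$$b^{1/2}D\hat R(b)=Q-y+2b^{1/2}\langle A(m_y-m_0),\varepsilon\rangle .$$

Since $2a_{j_1}(h_y^2-h_0^2)=-yb^{-1/2}$, we have $b^{1/2}|A(m_y-m_0)|\le|y|/h_0=O(T^{-1/2}\log^2T)$. By (4.1) with $q$ large, the last term of the display exceeds $T^{-9/20}$ in absolute value with probability $O(T^{-1})$. With $e_T=2T^{-9/20}$, Lemma 5 gives

$$P(Q>y+e_T)-O(T^{-1})\le P_y(\hat\beta\le b)\le P(Q>y-e_T)+O(T^{-1}).$$

The same inequalities hold for $Q^*$ and $\beta^*$. By Lemma 4, with $J=\{j:1/4\le bj\le1\}$ and $c_0=cb^{1/2}$, the density of $Q^*$ is bounded uniformly in $T$. The left side of (4.17) is therefore at most

$$\sup_{|y|\le y_0+1}|P_y(\hat\beta\le b)-P_y(\beta^*\le b)|+O(e_T).$$

Since $n\le T^{4/5}$, we have $e_T=o(n^{-1/2})$. So for each large $T$, one of the signals $m_y$ has the required properties. □

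## APPENDIX

**Coupling of the noise.** We use the dyadic scheme of Komlós, Major and Tusnády (1975), which Grama and Nussbaum (2002) adapted to weighted sums. Conditioning on the unordered values in a block is used by Ye and Austern (2025). A dyadic construction based on conditionally independent signs appears in Fang, Su, Wang and Wang (2026). We claim no novelty for the construction, and derive from it the estimates needed above.

We use the following theorem of Bobkov (2018). Let $a\ge1$, and let $S$ be a sum of independent centered variables $\xi_i$ with $ES^2=1$. Then the quantile coupling of $S$ with a standard normal variable $\zeta$ satisfies

$$E|S-\zeta|^a\le C_a\sum_iE|\xi_i|^{a+2}. \tag{A.1}$$

We also use the consequence of the inequalities of Burkholder (1973) and Minkowski that, for martingale differences $d_i$ and $a\ge2$,

$$\Big\|\sum_id_i\Big\|_a^2\le C_a\sum_i\|d_i\|_a^2. \tag{A.2}$$

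PROOF OF LEMMA 3. Start with the block $\{0,\ldots,T-1\}$ at level $0$. Split each block of size $\ell\ge2$ into a left part of size $\lceil\ell/2\rceil$ and a right part of size $\lfloor\ell/2\rfloor$, which form blocks of the next level. A block that is split at level $i$ has size within a factor $2$ of $2^{-i}T$, and $2^i<T$.

For each split block $v$, let $\psi_v$ be the unit vector supported on $v$ that has sum zero, is constant on each part and is positive on the left part. Add the constant unit vector as the only member of level $-1$. These vectors form an orthonormal basis. Order it by level, and put $\xi_v=\langle\psi_v,\varepsilon\rangle$.

Let $\mathcal M_v$ be the $\sigma$-field generated by the unordered errors in $v$; at level $-1$ let it be trivial. Let $F_v$ be the conditional distribution function of $\xi_v$ given $\mathcal M_v$. Take independent uniform variables $U_v$, independent of the data, and define

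$$\zeta_v=\Phi^{-1}\big[F_v(\xi_v-)+U_v\{F_v(\xi_v)-F_v(\xi_v-)\}\big],\qquad z=\sum_v\zeta_v\psi_v,$$

where $\Phi$ is the standard normal distribution function.

Consider the partition reached after all the splits up to and including $v$. Let $\mathcal F_v$ be generated by the unordered errors in each of its blocks and by the $U_{v'}$, $v'\le v$. These $\sigma$-fields increase, and $(\xi_v,\zeta_v)$ is $\mathcal F_v$-measurable. Given the preceding $\sigma$-field, the errors in a split block $v$ are a uniformly random arrangement of their unordered values. Thus $\xi_v$ has conditional mean zero and conditional distribution function $F_v$, and $\zeta_v$ is standard normal and independent of the past. Hence $z$ is standard Gaussian, and both $(\xi_v)$ and $(\zeta_v)$ are martingale difference sequences for $(\mathcal F_v)$. Within one level, the pairs $(\xi_v,\zeta_v)$ are independent.

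We claim that, for $v$ at level $i$,

$$\|\xi_v-\zeta_v\|_{2p}^2\le C2^i/T. \tag{A.3}$$

Since $2p+2=q$, level $-1$ follows from (A.1). Let $v$ be a split block of size $\ell$. Given $\mathcal M_v$, the quantile coupling minimizes the $L^{2p}$ distance. It is therefore enough to find some standard normal $\zeta$, independent of $\mathcal M_v$, with $\|\xi_v-\zeta\|_{2p}\le C\ell^{-1/2}$.

Pair the $h=\lfloor\ell/2\rfloor$ points of the right part with distinct points of the left part. Let $y_1,\ldots,y_h$ be the differences of the paired errors, left minus right, divided by $\sqrt2$. Put $\xi'=h^{-1/2}\sum_ky_k$ and $\omega=h^{-1/2}|y|$. The coefficient vectors of $\xi'$ and $\xi_v$ are at distance $O(\ell^{-1/2})$, so (4.1) gives $\|\xi_v-\xi'\|_{2p}\le C\ell^{-1/2}$.

Let $\mathcal G\supset\mathcal M_v$ be generated by the unordered pairs of errors and the unpaired error, if there is one. Given $\mathcal G$, the $y_k$ have fixed absolute values and independent symmetric signs. By (A.1), there is a standard normal $\zeta$, independent of $\mathcal G$, such that on $\{\omega>0\}$

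$$E(|\xi'-\omega\zeta|^{2p}\mid\mathcal G)\le C\omega^{-2}h^{-p-1}\sum_k|y_k|^q\le C\omega^{2p}.$$

The left side vanishes when $\omega=0$. Use the first bound when $\omega\ge\frac12$, and the second when $\omega<\frac12$, in which case $\omega<|\omega-1|$. This gives

$$\|\xi'-\zeta\|_{2p}\le Ch^{-1/2}+C\|\omega-1\|_{2p}.$$

To bound the last norm, put $y_k'=y_k1\{|y_k|\le\sqrt h\}$ and $y''=y-y'$. Then

$$\sqrt h\,|\omega-1|\le|y''|+h^{-1/2}\big||y'|^2-h\big|.$$

We have $h-E|y'|^2=E|y''|^2\le Ey_1^4$. The inequalities of Rosenthal (1970), for nonnegative and for centered summands, give

$$E|y''|^{2p}\le C\{(E|y''|^2)^p+hE|y_1''|^{2p}\}\le C,$$

$$E\big||y'|^2-E|y'|^2\big|^{2p}\le C\{(hEy_1^4)^p+hE|y_1'|^{4p}\}\le Ch^p .$$

Here we used $h|y_1''|^{2p}\le|y_1|^q$ and $|y_1'|^{4p}\le h^{p-1}|y_1|^q$. Thus $\|\omega-1\|_{2p}\le Ch^{-1/2}$, and (A.3) follows.

Let $P_i$ be the projection on the basis vectors of level $i$. For every real or complex vector $g$,

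$$|P_ig|^2\le C\sum_j\pi_{ij}|\tilde g_j|^2,\qquad\pi_{ij}=\min\{1,4^{-i}(1+|j|)^2\}. \tag{A.4}$$

This is trivial for $i=-1$. For $i\ge0$, split $g$ into its frequencies $|j|>2^i$ and $|j|\le2^i$. On the first part use that $P_i$ is a contraction. On the second use Parseval's formula and

$$|\langle g,\psi_v\rangle|^2\le\ell^2\sum_{t,\,t+1\in v}|g(t+1)-g(t)|^2,$$

which holds because $\psi_v$ has sum zero.

Put $d_v=\xi_v-\zeta_v$. By (A.2)–(A.4),

$$\|\langle g,\varepsilon-z\rangle\|_p^2\le CT^{-1}\sum_i2^i|P_ig|^2\le CT^{-1}\sum_j|\tilde g_j|^2\sum_i2^i\pi_{ij}.$$

The inner sum is at most $C(1+|j|)$, which proves (4.7).

For (4.8), put $e_v=\xi_v+\zeta_v$ and $\alpha_{vv'}=\langle\psi_v,A\psi_{v'}\rangle$. Then $\|e_v\|_{2p}\le C$ and

$$\langle\varepsilon,A\varepsilon\rangle-\langle z,Az\rangle=\sum_{v,v'}\alpha_{vv'}d_ve_{v'}.$$

Define $\Lambda_i\ge0$ by

$$\Lambda_i^2=\frac{2^i}T\sum_{v\text{ at level }i}|A\psi_v|^2\le C\frac{2^i}T\sum_ja_j^2\pi_{ij},$$

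where the inequality is (A.4) applied to the Fourier basis vectors.

The sums over $v'<v$ and over $v'>v$ are martingales in the later index. Apply (A.2) in $L^p$, then Hölder's inequality, then (A.2) in $L^{2p}$ to the inner sum. The squared $L^p$ norm of each of the two sums is at most

$$C\sum_{v,v'}\alpha_{vv'}^2\|d_v\|_{2p}^2\le C\sum_i\Lambda_i^2.$$

On the diagonal, the variables $d_ve_v=\xi_v^2-\zeta_v^2$ are centered, and they are independent within a level. Since $|\alpha_{vv}|\le|A\psi_v|$, level $i$ contributes at most $C\Lambda_i$ in $L^p$. The left side of (4.8) is therefore at most $C\sum_i\Lambda_i$.

If $2^i\le1/\beta$, then $\Lambda_i^2\le C2^i/(T\beta)$, and these levels contribute at most $CT^{-1/2}\beta^{-1}$. There are at most $1+\log_2(T\beta)$ other levels. For each of them $\sum_ja_j^2\pi_{ij}\le C\beta^{-2}2^{-i}$, so $\Lambda_i\le CT^{-1/2}\beta^{-1}$. This proves (4.8).

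If $|a_j|\le(1+\beta|j|)^{-2}$, then $\sum_ja_j^2\pi_{ij}\le C\beta^{-3}4^{-i}$. Hence $\Lambda_i\le CT^{-1/2}\beta^{-1}(2^i\beta)^{-1/2}$, and the sum over $2^i>1/\beta$ is geometric. This removes the logarithm. □

## REFERENCES

BELLONI, A., FANG, E. X. and SHEN, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

BENHENNI, K., GIRARD, D. and LOUHICHI, S. (2020). On bandwidth selection problems in nonparametric trend estimation under martingale difference errors. arXiv:2003.10164.

BOBKOV, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* **170** 229–262.

BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

CHIU, S.-T. (1990). On the asymptotic distributions of bandwidth estimates. *Ann. Statist.* **18** 1696–1711.

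FANG, X., SU, Z.-Y., WANG, J. and WANG, X. (2026). Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

GRAMA, I. and NUSSBAUM, M. (2002). A functional Hungarian construction for sums of independent random variables. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 923–957.

HÄRDLE, W., HALL, P. and MARRON, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–101.

IMAIZUMI, M. and OTSU, T. (2021). Distributional approximation of M-estimators via Gaussian process maximizers. arXiv:2012.15678, revised version.

KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

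RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

ROSENTHAL, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

YE, H. and AUSTERN, M. (2025). Computable bounds for strong approximations with applications. arXiv:2508.03833.
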